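# Optimal Clustering Conditions for Nonparametric Random Process Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clustering of $N$ noisy, randomly subsampled, length-$M$ observations of stationary processes whose power spectral densities (PSDs) are separated in $L^1$. Tschannen and Bölcskei proved that nearest neighbor process clustering (NNPC) and a one-step $k$-means algorithm (KM) succeed at a separation of order $A(B+\sigma^2)p^{-2}\sqrt{\log(M)/M}$, plus a bias term. Here $A$ and $B$ are the peak values of the spectral window and of the PSDs, $\sigma^2$ is the noise variance, and $p$ is the sampling probability. We show that the same algorithms succeed at order
$$\sqrt{\frac{(1+\sigma^2)^2p^{-2}(A+\log N)+B\log N}{M}},$$
plus half that bias term, once $M\ge (B+p^{-2})\log^4N$. The observations may be arbitrarily dependent, and the processes need not be Gaussian. We also prove a converse. For processes of finite memory and under mild conditions on $M$, no algorithm improves on this separation by more than a constant factor.

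## I. Introduction

Suppose that $N$ recordings of length $M$ are produced by $L$ unknown stationary processes. The recordings are corrupted by white noise, and each sample is retained only with probability $p$. We ask how long the recordings must be before they can be grouped by the process that produced them.

Many guarantees for this task are asymptotic in $M$; see, e.g., [2]. Tschannen and Bölcskei [1] obtained a finite-length guarantee for two algorithms, NNPC and KM, that compare Blackman–Tukey (BT) PSD estimates in $L^1$. Their condition is sufficient, and it leaves open whether the tradeoffs it expresses are the true ones.

*Contributions.* We weaken the condition of [1] without changing the algorithms. Let $\Delta$ be the smallest distance between the generative PSDs, $\mu_{\max}$ the bias parameter of [1], $\delta$ the failure probability, and $t=\log(N/\delta)$. For Gaussian processes and a Bartlett window, the following values of $M(\Delta-2\mu_{\max})_+^2$ suffice, up to universal constants.

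| Result | Sufficient value |
|---|---|
| [1, Thms. 1, 2], with $\delta=6N/M^2$ | $A^2(B+\sigma^2)^2p^{-4}\log M$ |
| [3, Thm. 2] inserted into the argument of [1], for $p=1$ | $A(B+\sigma^2)^2(t+\log A)$ |
| Theorems 1 and 2, for $p=1$ or $M\ge(B+p^{-2})t^4$ | $(1+\sigma^2)^2p^{-2}(A+t)+Bt$ |

Relative to [1], the exponents of $A$, $B$, and $1/p$ are all halved. Moreover, $A$ no longer multiplies the logarithm, and $B$ no longer multiplies $A$ or a power of $1/p$.

We then show that every term in the last row is necessary in the minimax sense. This determines the optimal separation jointly in the memory, the PSD peak, $\sigma$, $p$, $M$, $N$, and $\delta$, over the range specified in Sec. IV.

*Relation to prior work.* The algorithms and the reduction to a strict separation property are those of [1], and KM goes back to Ryabko [2]. The closest later result we know of is due to Lamperski [3]. It bounds the pointwise and uniform errors of the BT estimator for completely observed Gaussian and sub-Gaussian linear processes. We adopt that process class. Related bounds appear in [4], [5].

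That random subsampling inflates the variance of PSD estimates by order $p^{-2}$ is known from asymptotic estimation theory [6], [7]. Zhou [8] bounds a single quadratic form in independent masked variables by decoupling. We also decouple, but must control a supremum of such forms in dependent variables. Thresholds for clustering with missing entries were recently found by Even [9], for independent Gaussian vectors that differ in their means.

Our converse simulates a subsampled process from a Gaussian location experiment. This is in the spirit of the asymptotic equivalence theorem in [10], which concerns complete data.

*Notation.* Functions of frequency are $1$-periodic, and integrals extend over one period. We write $\psi[m]$ for the Fourier coefficients of $\psi(f)$ and $*$ for circular convolution. The Fejér kernel $F_n\ge0$ has coefficients $(1-|m|/n)_+$. The $M\times M$ Toeplitz matrix with entries $\psi[u-v]$ is $\mathbf T(\psi)$.

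We use $\|\cdot\|_k$ for $L^k$ and $\ell^k$ norms, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. Vectors are extended by zero outside their index set. The matrix $\mathbf Z^{\rm off}$ is $\mathbf Z$ with its diagonal set to zero. We put $[n]=\{1,\dots,n\}$ and $\mathsf m_t(Y)=(\mathbb E|Y|^t)^{1/t}$. The vectors $\boldsymbol\gamma,\boldsymbol\gamma',\boldsymbol\gamma_j$ are independent and standard Gaussian. The constants $C,c>0$ are universal and may change from line to line.

## II. Formal problem statement and algorithms

The data $x_1,\dots,x_N\in\mathbb R^M$ form unknown clusters of sizes $n_1,\dots,n_L$. Cluster $\ell$ is generated by a process with PSD $s^{(\ell)}$, where $\int s^{(\ell)}=1$. The separation is
$$\Delta=\min_{k\ne\ell}\tfrac12\|s^{(k)}-s^{(\ell)}\|_1\in[0,1].$$

Fix a real even window with $g[0]=1$, $g[m]=0$ for $|m|\ge M$, and $0\le g(f)\le A$. Then $A\ge1$ and $\sum_m g[m]^2\le A$. Let $\pi_{uv}=p$ for $u=v$ and $\pi_{uv}=p^2$ otherwise. Both algorithms compute
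$$\hat s_i(f)=\frac1M\sum_{u,v\in[M]}g[u-v]\frac{x_i[u]x_i[v]}{\pi_{uv}}\cos(2\pi f(u-v)),\qquad d(x_i,x_j)=\tfrac12\|\hat s_i-\hat s_j\|_1 .$$

**The NNPC algorithm [1].** Join each observation to its $q$ nearest neighbors under $d$, with weights $e^{-2d}$. Symmetrize to obtain a graph $G$, and apply normalized spectral clustering to $G$.

**The KM algorithm [1], [2].** Take $x_1$ as the first center. Until there are $L$ centers, add the observation farthest from the current set of centers. Assign every observation to its nearest center.

## III. Analytical performance results

In our data model, an observation from cluster $\ell$ has the law of
$$x[n]=\xi_n\,(X[n]+W[n]),\qquad X[n]=\sum_{j\in\mathbb Z}c^{(\ell)}[j]\,\zeta[n-j],\qquad W[n]=\sigma\zeta'[n].$$
All the variables $\xi_n,\zeta[n],\zeta'[n]$ are independent. The $\xi_n$ are Bernoulli with mean $p\in(0,1]$. The $\zeta[n]$ and $\zeta'[n]$ are centered, have unit variance, and satisfy $\mathrm P[|\zeta|>u]\le2e^{-u^2/(2\kappa^2)}$ for some $\kappa\ge1$. The process $X$ has PSD $s^{(\ell)}\le B$ and absolutely summable autocorrelation $r^{(\ell)}$. Note that $B\geq1$.

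As in [1], nothing is assumed about the joint law of different observations. The Gaussian model of [1] is the case of standard normal $\zeta,\zeta'$, for which $\kappa=1$.

Fix $\delta\in(0,1)$. Put $\bar g=F_M*g$ and
$$\mu_{\max}=\max_\ell\sum_m|1-\bar g[m]|\,|r^{(\ell)}[m]|,$$
which is the bias parameter of [1]. Further, let
$$\nu=\frac{1+\sigma^2}{p},\qquad t=\max\{2,\log(N/\delta)\},\qquad \omega=\frac{(B+p^{-2})t^4}{M}.$$

**Definition 1.** A graph on $[N]$ has the *no false connections (NFC) property* if none of its edges joins different clusters.

**Theorem 1.** *There is a universal constant $C\ge1$ with the following property. If $q\le\min_\ell(n_\ell-1)$ and*
$$\Delta>\mu_{\max}+C\kappa^2\sqrt{\frac{\nu^2A(1+\omega)+(\nu^2+B)t}{M}},\tag{1}$$
*then $G$ has the NFC property with probability at least $1-\delta$. For $p=1$, the term $\omega$ may be omitted.*

**Theorem 2.** *Under (1), again with $\omega$ omitted if $p=1$, KM returns the true partition with probability at least $1-\delta$.*

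Both theorems are proved in Appendix A. The corresponding condition in [1], for $\delta=6N/M^2$, is
$$\Delta>2\mu_{\max}+\frac{8\sqrt2A\big(B+\sigma^2+\sqrt2(1+p)(1+\sigma^2)\big)}{p^2}\sqrt{\frac{\log M}{M}}.\tag{2}$$
Whenever (2) holds, $B/p^2\le\sqrt M$, and hence $\omega\le C$. For Gaussian data, the last term of (1) is then at most a universal multiple of the last term of (2). So the results of [1] are recovered up to a constant, which we do not make explicit.

The guarantee in [1] is void unless $M>\sqrt{6N}$. In contrast, (1) allows $M$ to be polylogarithmic in $N$.

## IV. Comparison with arbitrary clustering algorithms

To compare NNPC and KM with all other procedures, we use a model class that does not refer to a window. Let $\mathcal S(K,B)$ consist of the unit-power PSDs bounded by $B$ whose autocorrelation vanishes beyond lag $K$. Such PSDs never exceed $2K+1$. For this class the bias term disappears.

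**Proposition 1.** *Suppose that all generative PSDs lie in $\mathcal S(K,B)$ and that $M\ge\max\{8K\log^2(eK),(\nu^2+B)t^4\}$. For the Bartlett window $g=F_{8K}$, Theorems 1 and 2 hold with (1) replaced by $\Delta>C\kappa^2\rho$, where*
$$\rho=\sqrt{\frac{\nu^2K+(\nu^2+B)t}{M}}.$$

The converse applies even to the modest goal of finding, for each observation, one other observation from its cluster. A *linking rule* is any map, possibly randomized, from the data to a graph on $[N]$ without loops or isolated nodes. It may depend on $K,B,\sigma,p$. The graph of NNPC is an example. When all clusters have at least two members, exact clustering also yields such a graph with the NFC property.

**Theorem 3.** *Let $N\ge6$ and $\delta\le1/4$. Let $K,J\ge1$ be integers, let $2\le B\le2K+1$, and assume*
$$M\ge\max\{8\nu^2K^{1+1/J}\log^2(eK),\ (\nu^2+B)t\}.\tag{3}$$
*For every linking rule there is a Gaussian data model with PSDs in $\mathcal S(K,B)$ and*
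$$\Delta\ge c\sqrt{\frac{J^{-3}\nu^2K+(\nu^2+B)t}{M}}$$
*under which the NFC property fails with probability greater than $\delta$. In this model $L\le3$, all $n_\ell\ge2$, and the observations within each cluster are independent.*

Proposition 1 is proved in Appendix A and Theorem 3 in Appendix C.

Fix $J$, and assume (3) and $M\ge(\nu^2+B)t^4$. Then the smallest separation at which success can be guaranteed for all Gaussian models in $\mathcal S(K,B)$ is of order $\rho$, and NNPC and KM attain it. Taking $J=\lceil\log(eK)\rceil$ relaxes the first requirement in (3) to $M\ge8e\nu^2K\log^2(eK)$, at the price of a factor of order $\log^{3/2}(eK)$ between the two bounds.

**Remark 1.** The terms $\nu^2t$ and $Bt$ are necessary even when all observations are independent. Our proof that $\nu^2K$ is necessary uses dependence between different clusters, which the model of [1] expressly allows. We do not claim that this term is necessary under full independence.

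## Appendix A: Proofs of Theorems 1 and 2 and Proposition 1

All three statements follow from a moment bound for a single PSD estimate, proved in Appendix B. Define
$$\Gamma(s)=\int\big(F_M*g^2*s^2\big)^{1/2},$$
where the squares are taken pointwise in frequency.

**Theorem 4.** *Let $\hat s$ be computed from an observation with generative PSD $s\le B$. If $Bt\le M$, then*
$$\mathsf m_t\big(\|\hat s-\mathbb E\hat s\|_1\big)\le C\kappa^2\sqrt{\frac{\Gamma(s)^2+\nu^2A(1+\omega)+(\nu^2+B)t}{M}}.\tag{4}$$
*For $p=1$, the term $\omega$ may be omitted.*

We have $\mathbb E\hat s=\bar g*s+\sigma^2$. Put $\bar\Delta=\min_{k\neq\ell}\frac12\|\bar g*(s^{(k)}-s^{(\ell)})\|_1$, and let $\varepsilon$ be $e$ times the largest right-hand side of (4) over the $L$ models.

By Markov's inequality and a union bound, $\|\hat s_i-\mathbb E\hat s_i\|_1\le\varepsilon$ for all $i$ with probability at least $1-Ne^{-t}\ge1-\delta$. On this event, distances within clusters are at most $\varepsilon$, and distances between clusters are at least $\bar\Delta-\varepsilon$. Suppose that
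$$\bar\Delta>2\varepsilon.\tag{5}$$
Then every within-cluster distance is smaller than every between-cluster distance. This gives the NFC property. It also forces KM to take each new center from a cluster not yet represented, and then to assign all observations correctly. It remains to verify (5).

*Proof of Theorems 1 and 2.* Since $\Delta\le1$, condition (1) implies $\mu_{\max}\le1$ and $Bt\le M$. For each generative PSD $s$, with autocorrelation $r$, we have $\|s-\bar g*s\|_\infty\le\mu_{\max}$. Hence $\bar\Delta\ge\Delta-\mu_{\max}$.

The function $\bar g$ is a probability density, so $D=\bar g*s^2-(\bar g*s)^2$ is nonnegative. Parseval's identity and $|\bar g[m]|,|r[m]|\le1$ give
$$\int D=\sum_m(1-\bar g[m]^2)\,r[m]^2\le2\mu_{\max}.$$
Using $g^2\le Ag$, we obtain
$$\Gamma(s)\le\sqrt A\int(\bar g*s^2)^{1/2}\le\sqrt A\int\big(\bar g*s+\sqrt D\big)\le(1+\sqrt2)\sqrt A.$$
Thus (1) implies (5). ∎

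*Proof of Proposition 1.* Here $A=8K$ and $\omega\le1$. If $\psi$ is a trigonometric polynomial of degree at most $K\le n$, comparison of coefficients gives $\psi-F_n*\psi=\frac Kn(\psi-F_K*\psi)$. Hence $\|F_n*\psi\|_1\ge(1-2K/n)\|\psi\|_1$. Applying this with $n=8K$ and $n=M$ yields $\bar\Delta\ge\Delta/2$. It now suffices to show $\Gamma(s)\le C\sqrt K$.

We have $s=(2F_{2K}-F_K)*s\le2F_{2K}*s$. The functional $\Gamma$ is monotone and translation invariant, so Minkowski's integral inequality gives $\Gamma(s)\le2\Gamma(F_{2K})$.

For $|f|\le1/2$, we have $F_n(f)\le\min\{n,1/(4nf^2)\}$. In a convolution evaluated at $f$, one of the two arguments is at distance at least $|f|/2$ from zero. Therefore $\psi=F_{8K}^2*F_{2K}^2$ satisfies $\int\psi\le16K^2$ and $\psi(f)\le C\min\{K^3,K^{-1}f^{-4}\}$. For the same reason,
$$(F_M*\psi)(f)\le C\min\Big\{K^3,\ \frac1{Kf^4}+\frac{K^2}{Mf^2}\Big\}.$$
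Integrating the square root separately over $|f|\le1/(2K)$ and its complement gives
$$\Gamma(F_{2K})\le C\Big(\sqrt K+\frac{K\log(eK)}{\sqrt M}\Big)\le C\sqrt K.\qquad∎$$

## Appendix B: Proof of Theorem 4

We use four standard inequalities, valid for every $t\ge2$. In them, $\mathcal N$ is any seminorm on a finite-dimensional space.

- **(G)** [11, Thm. 2.2]. For locally Lipschitz $F$, we have $\mathsf m_t(F(\boldsymbol\gamma)-\mathbb EF(\boldsymbol\gamma))\le C\sqrt t\,\mathsf m_t(\|\nabla F(\boldsymbol\gamma)\|_2)$.
- **(R)** [12, Thm. 4.1]. For independent centered $Y_n$, we have $\mathsf m_t(\sum Y_n)\le C(t\sum\mathbb EY_n^2)^{1/2}+Ct(\sum\mathbb E|Y_n|^t)^{1/t}$.
- **(D)** [13, Thm. 8.11]. If $\mathbf z$ has independent centered entries and $\mathbf z'$ is an independent copy, then $\mathsf m_t(\mathcal N((\mathbf z\mathbf z^\top)^{\rm off}))\le4\,\mathsf m_t(\mathcal N(\mathbf z\mathbf z'^\top))$.
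- **(S)** [14, Lems. 4.6, 6.3]. Let the $Y_n$ be independent, and let the $Y_n'$ be independent and symmetric. Suppose that $\mathrm P[|Y_n|>u]\le\lambda\,\mathrm P[|Y_n'|>u]$ for all $n$ and $u>0$, where $\lambda\ge1$. Then, for fixed vectors $\mathbf v_n$, we have $\mathsf m_t(\mathcal N(\sum(Y_n-\mathbb EY_n)\mathbf v_n))\le2\lambda\,\mathsf m_t(\mathcal N(\sum Y_n'\mathbf v_n))$.

Let $\phi$ range over the real even functions with $|\phi|\le1$, and put $\mathbf T_\phi=\mathbf T(g*\phi)$. Then $\|\mathbf T_\phi\|\le1$ and $\sum_m\phi[m]^2\le1$. Define the seminorm
$$\|\mathbf Z\|_g=\Big\|\frac1M\sum_{u,v}g[u-v]Z_{uv}\cos(2\pi f(u-v))\Big\|_1=\frac1M\sup_\phi\operatorname{tr}(\mathbf T_\phi\mathbf Z).$$
It depends only on the symmetric part of $\mathbf Z$. Removing the diagonal subtracts the mean of the function inside the norm, so $\|\mathbf Z^{\rm off}\|_g\le2\|\mathbf Z\|_g$.

Write $\mathbf y=\mathbf X+\mathbf W$ for the unmasked observation. Let $\mathbf R=\mathbf T(s)$, $\tilde{\mathbf R}=\mathbf R+\sigma^2\mathbf I$, and $\hat R_{uv}=\xi_u\xi_vy_uy_v/\pi_{uv}$. The quantity to be bounded is $\|\hat{\mathbf R}-\tilde{\mathbf R}\|_g$. With $z_n=(\xi_n/p-1)y_n$, we have
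$$\hat{\mathbf R}=\mathbf y\mathbf y^\top+\mathbf z\mathbf y^\top+(\mathbf y\mathbf z^\top)^{\rm off}+(\mathbf z\mathbf z^\top)^{\rm off},$$
and hence
$$\|\hat{\mathbf R}-\tilde{\mathbf R}\|_g\le\|\mathbf y\mathbf y^\top-\tilde{\mathbf R}\|_g+3\|\mathbf z\mathbf y^\top\|_g+\|(\mathbf z\mathbf z^\top)^{\rm off}\|_g.\tag{6}$$
The last two terms vanish for $p=1$. We first bound the three terms for Gaussian $\mathbf y$, using Lemma 1 at the end of this appendix.

*Upper bound on the complete-data term.* Let $\mathbf G_f=\mathbf T(g(\cdot+f))$, a Hermitian matrix. Since $\mathbf T(\psi)$ is a compression of multiplication by $\psi$, we have $\mathbf T(\psi)^2\preceq\mathbf T(\psi^2)$ for real $\psi$. Thus
$$\begin{aligned}\operatorname{Var}(\mathbf X^\top\mathbf G_f\mathbf X)&\le2\operatorname{tr}(\mathbf R\mathbf G_f\mathbf R\mathbf G_f)\le2\operatorname{tr}(\mathbf R^2\mathbf G_f^2)\\&\le2\operatorname{tr}\big(\mathbf T(s^2)\,\mathbf T(g^2(\cdot+f))\big)=2M\,(F_M*g^2*s^2)(f).\end{aligned}$$
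It follows that $\mathbb E\|\mathbf X\mathbf X^\top-\mathbf R\|_g\le\sqrt{2/M}\,\Gamma(s)$.

Write $\mathbf X=\mathbf R^{1/2}\boldsymbol\gamma$. The gradient of $\|\mathbf X\mathbf X^\top-\mathbf R\|_g$ in $\boldsymbol\gamma$ has norm at most $2\sqrt B\|\mathbf X\|_2/M$. By (G), $\mathsf m_t(\|\mathbf X\|_2)\le\sqrt M+C\sqrt{Bt}\le C\sqrt M$. A second application of (G) gives
$$\mathsf m_t(\|\mathbf X\mathbf X^\top-\mathbf R\|_g)\le C\,\frac{\Gamma(s)+\sqrt{Bt}}{\sqrt M}.$$

The same argument for a flat PSD, with $\Gamma(1)\le\sqrt A$, bounds $\mathsf m_t(\|\mathbf W\mathbf W^\top-\sigma^2\mathbf I\|_g)$ by $C\sigma^2\sqrt{(A+t)/M}$. Inequality (12) below, with $a_n=\sigma$ and $\mathbf b=\mathbf X$, bounds $\mathsf m_t(\|\mathbf W\mathbf X^\top\|_g)$ by $C\sigma\sqrt{(A+t)/M}$. Altogether,
$$\mathsf m_t(\|\mathbf y\mathbf y^\top-\tilde{\mathbf R}\|_g)^2\le C\,\frac{\Gamma(s)^2+Bt+\nu^2(A+t)}M.\tag{7}$$

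*Upper bound on the linear mask term.* Put $\bar{\mathbf y}=\mathbf y/\sqrt{1+\sigma^2}$, and let $\mathbf C$ be the square root of its covariance matrix. The rows of $\mathbf C$ have unit norm, and $\|\mathbf C\|^2\le B$. For $k\ge2$, therefore,
$$\|\mathbf C\mathbf v\|_k\le\|\mathbf C\mathbf v\|_2^{2/k}\|\mathbf C\mathbf v\|_\infty^{1-2/k}\le B^{1/k}\|\mathbf v\|_2.$$
By (G), $\mathsf m_{4t}(\|\bar{\mathbf y}\|_k)\le C(M^{1/k}+\sqrt tB^{1/k})$ for $k=6,8$. Consequently,
$$\mathsf m_t(\|\bar{\mathbf y}\|_6^3)+\mathsf m_t(\|\bar{\mathbf y}\|_8^4)\le C\sqrt{M(1+\omega)}.\tag{8}$$

Let $P_{mm'}=\sum_n\bar y_n^2\bar y_{n-m}\bar y_{n-m'}$. By Hölder's inequality, its gradient in $\bar{\mathbf y}$ has norm at most $4\|\bar{\mathbf y}\|_6^3$. So (G) and (8) give
$$t\,\mathsf m_t(P_{mm'}-\mathbb EP_{mm'})\le C\sqrt{t^3BM(1+\omega)}\le CM(1+\omega).\tag{9}$$

Centered jointly Gaussian variables satisfy $\mathbb E[Y^2Z^2]\le3\,\mathbb EY^2\,\mathbb EZ^2$. Hence $\mathbb EP_{mm}\le3M$ and $\mathbb E\|\bar{\mathbf y}\circ\mathbf T_\phi\bar{\mathbf y}\|_2^2\le3\,\mathbb E\|\mathbf T_\phi\bar{\mathbf y}\|_2^2\le3M$.

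Conditionally on $\mathbf y$, use (S) to replace $\xi_n-p$ by $\gamma_n$. Then apply Lemma 1 with $\mathbf a=\mathbf b=\bar{\mathbf y}$, $v=3$, and $w=C(1+\omega)$. This yields
$$\mathsf m_t(\|\mathbf z\mathbf y^\top\|_g)\le C\nu\,\mathsf m_t(\|(\boldsymbol\gamma\circ\bar{\mathbf y})\bar{\mathbf y}^\top\|_g)\le C\nu\sqrt{\frac{A(1+\omega)+t}M}.\tag{10}$$

*Upper bound on the quadratic mask term.* Let $\boldsymbol\xi'$ be an independent copy of the mask, and let the $\epsilon_n$ be independent random signs. Conditionally on $\mathbf y$, apply (D). Then use (S) to replace $\xi_n-p$ by $\gamma_n\xi_n$, and $\xi_n'-p$ by $\epsilon_n\xi_n'$. This gives
$$\mathsf m_t(\|(\mathbf z\mathbf z^\top)^{\rm off}\|_g)\le\frac{C\nu}p\,\mathsf m_t(\|(\boldsymbol\gamma\circ\mathbf a)\mathbf b^\top\|_g),\qquad a_n=\xi_n\bar y_n,\quad b_n=\epsilon_n\xi_n'\bar y_n.$$

We verify the hypotheses of Lemma 1 for $Q_{mm'}=\sum_nY_n$, where $Y_n=a_n^2b_{n-m}b_{n-m'}$. First, $\mathbb EQ_{mm}\le3p^2M$ and
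$$\mathbb E\|\mathbf a\circ\mathbf T_\phi\mathbf b\|_2^2=p^2\sum_{n,u}(\mathbf T_\phi)_{nu}^2\,\mathbb E[\bar y_n^2\bar y_u^2]\le3p^2M.$$
Next, $\mathbb E[Q_{mm'}\mid\mathbf y]$ equals $p^2P_{mm}$ if $m=m'$ and zero otherwise. Its fluctuation is therefore controlled by (9).

Given $\mathbf y$, two distinct summands $Y_n,Y_{n'}$ share a random variable only if $|n-n'|=|m-m'|$. The indices can thus be split into two classes, each with conditionally independent summands. Moreover,
$$\sum_n\mathbb E[Y_n^2\mid\mathbf y]\le p^2\|\bar{\mathbf y}\|_8^8,\qquad\mathbb E|Y_n|^t\le p^2(Ct)^{2t}.$$
Apply (R) conditionally to each class, integrate over $\mathbf y$, and use (8). We obtain
$$t\,\mathsf m_t(Q_{mm'}-\mathbb E[Q_{mm'}\mid\mathbf y])\le Cp\sqrt{t^3M(1+\omega)}+Ct^4(p^2M)^{1/t}\le Cp^2M(1+\omega).$$
The last step uses $t^4\le\omega p^2M$ and the identity $t^4(p^2M)^{1/t}=p^2M\,t^{4/t}\,(t^4/(p^2M))^{1-1/t}$.

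Lemma 1 now applies with $v=3p^2$ and $w=Cp^2(1+\omega)$, so
$$\mathsf m_t(\|(\mathbf z\mathbf z^\top)^{\rm off}\|_g)\le C\nu\sqrt{\frac{A(1+\omega)+t}M}.\tag{11}$$
Inserting (7), (10), and (11) into (6) proves (4) in the Gaussian case.

*Extension to sub-Gaussian innovations.* Write $\mathbf y=\boldsymbol\Phi\boldsymbol\zeta$, where $\boldsymbol\zeta$ collects the signal and noise innovations. For the comparison that follows, we may assume that $\boldsymbol\Phi$ has finitely many columns, because the truncated series converge in every moment. Fix the mask, and let
$$\mathcal N(\mathbf Z)=\big\|(\xi_u\xi_v/\pi_{uv})_{u,v}\circ(\boldsymbol\Phi\mathbf Z\boldsymbol\Phi^\top)\big\|_g.$$

By (D) and two applications of (S), the off-diagonal part of $\boldsymbol\zeta\boldsymbol\zeta^\top-\mathbf I$ contributes at most $C\kappa^2\mathsf m_t(\mathcal N(\boldsymbol\gamma\boldsymbol\gamma'^\top))$ to $\mathsf m_t(\mathcal N(\boldsymbol\zeta\boldsymbol\zeta^\top-\mathbf I))$.

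For the diagonal part, (S) allows us to replace $\zeta_j^2-1$ by $4\kappa^2\gamma_j\gamma_j'$. The diagonal of $\boldsymbol\gamma\boldsymbol\gamma'^\top$ is its average over sign changes of the pairs $(\gamma_j,\gamma'_j)$. Jensen's inequality therefore gives the same bound for this part.

Finally, $\boldsymbol\gamma\boldsymbol\gamma'^\top+\boldsymbol\gamma'\boldsymbol\gamma^\top$ has the law of $\boldsymbol\gamma\boldsymbol\gamma^\top-\boldsymbol\gamma'\boldsymbol\gamma'^\top$. Hence
$$\mathsf m_t(\mathcal N(\boldsymbol\zeta\boldsymbol\zeta^\top-\mathbf I))\le C\kappa^2\,\mathsf m_t(\mathcal N(\boldsymbol\gamma\boldsymbol\gamma^\top-\mathbf I)).$$

Integrating over the mask shows that $\mathsf m_t(\|\hat{\mathbf R}-\mathbb E[\hat{\mathbf R}\mid\boldsymbol\xi]\|_g)$ is at most $C\kappa^2$ times its Gaussian value. The matrix $\mathbb E[\hat{\mathbf R}\mid\boldsymbol\xi]-\tilde{\mathbf R}$ is the same in both models. In the Gaussian model, Jensen's inequality bounds the moments of both parts by $2\,\mathsf m_t(\|\hat{\mathbf R}-\tilde{\mathbf R}\|_g)$. This proves (4). ∎

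It remains to prove the lemma, which is what makes $A$ and $t$ enter additively.

**Lemma 1.** *Let $\mathbf a,\mathbf b\in\mathbb R^M$ be random vectors, jointly independent of $\boldsymbol\gamma$. Put $Q_{mm'}=\sum_na_n^2b_{n-m}b_{n-m'}$ and $Z=\|(\boldsymbol\gamma\circ\mathbf a)\mathbf b^\top\|_g$. Then*
$$\big(\mathbb E[Z^t\mid\mathbf a,\mathbf b]\big)^{2/t}\le\frac C{M^2}\Big(\sum_mg[m]^2Q_{mm}+t\sup_\phi\|\mathbf a\circ\mathbf T_\phi\mathbf b\|_2^2\Big).\tag{12}$$
*Suppose further that, for all $m,m',\phi$,*
$$\mathbb EQ_{mm}\le vM,\qquad\mathbb E\|\mathbf a\circ\mathbf T_\phi\mathbf b\|_2^2\le vM,\qquad t\,\mathsf m_t(Q_{mm'}-\mathbb EQ_{mm'})\le wM.$$
*Then $\mathsf m_t(Z)^2\le C\,(v(A+t)+wA)/M$.*

*Proof.* We have $MZ=\sup_\phi\sum_mg[m]\phi[m]\sum_n\gamma_na_nb_{n-m}$. By the Cauchy–Schwarz inequality, its conditional mean is at most $(\sum_mg[m]^2Q_{mm})^{1/2}$. Its Lipschitz constant in $\boldsymbol\gamma$ is $\sup_\phi\|\mathbf a\circ\mathbf T_\phi\mathbf b\|_2$. So (G) gives (12).

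Next, $\|\mathbf a\circ\mathbf T_\phi\mathbf b\|_2^2=\sum_{m,m'}\phi[m]\phi[m']g[m]g[m']Q_{mm'}$. Subtracting the mean and applying the Cauchy–Schwarz inequality gives
$$\sup_\phi\|\mathbf a\circ\mathbf T_\phi\mathbf b\|_2^2\le vM+\Big(\sum_{m,m'}g[m]^2g[m']^2(Q_{mm'}-\mathbb EQ_{mm'})^2\Big)^{1/2}.$$
By Minkowski's inequality, the last term has $\mathsf m_t$ at most $AwM/t$. Also $\mathsf m_t(\sum_mg[m]^2Q_{mm})\le A(v+w)M$. Taking moments in (12) completes the proof. ∎

## Appendix C: Proof of Theorem 3

It suffices to treat the three terms separately and then choose the largest. We use the fact that, for symmetric $\mathbf U$ with $\|\mathbf U\|\le1/2$ and eigenvalues $u_j$,
$$\mathrm{KL}\big(\mathrm N(0,\mathbf I+\mathbf U)\,\big\|\,\mathrm N(0,\mathbf I)\big)=\tfrac12\sum_j(u_j-\log(1+u_j))\le\tfrac12\|\mathbf U\|_F^2.\tag{13}$$
Let $P_s$ denote the law of one Gaussian observation with generative PSD $s$.

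*Reduction for the terms containing $t$.* We claim that any distinct $s_0,s_1\in\mathcal S(K,B)$ with $\mathrm{KL}(P_{s_1}\|P_{s_0})\le t/4$ yield a model on which the rule fails with probability greater than $\delta$. The argument is the usual Fano-type one.

Take independent observations, and let $N_1=\lceil N/2\rceil$. Under hypothesis $0$, the first $N_1$ observations have PSD $s_0$ and the others have PSD $s_1$. Hypothesis $j\in[N_1]$ moves observation $j$ to the second cluster. Let $E_j$ be the event that the output has the NFC property for hypothesis $j$. On $E_j$ with $j\ge1$, node $j$ has a neighbor with index above $N_1$. The events $E_0,\dots,E_{N_1}$ are therefore disjoint.

Suppose that $\mathrm P_j[E_j]\ge1-\delta$ for all $j$. Then $\mathrm P_0[E_j]\le\delta/N_1$ for some $j\ge1$. Data processing gives
$$\mathrm{KL}(P_{s_1}\|P_{s_0})\ge\tfrac34\log(N_1/\delta)-\log2>t/3,$$
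where we used $t=\log(N/\delta)\ge\log24$. This contradiction proves the claim.

*Necessity of $\nu^2t$.* Take $s_0=1$ and $s_1=1+2a\cos(2\pi f)$, with $a=\frac14\nu\sqrt{t/M}\le\frac14$. Their distance is $2a/\pi$. Each pair of adjacent samples is observed with probability $p^2$. Conditioning on the mask and using (13), we get $\mathrm{KL}(P_{s_1}\|P_{s_0})\le a^2M/\nu^2=t/16$.

*Necessity of $Bt$.* If $B<9$, the preceding case suffices. Otherwise let $b=\lfloor B/9\rfloor\ge B/18$ and $a=\frac1{12}\sqrt{Bt/M}$. Set
$$s_0=F_b,\qquad s_1=F_b(1+\psi),\qquad\psi(f)=\frac ab\,F_b(f)\cos(4\pi bf).$$
Both PSDs lie in $\mathcal S(K,B)$, because $|\psi|\le1/12$, $4b\le K$, and $F_b^2$ has degree below $2b$. Also $2b/3\le\int F_b^2\le b$. Their distance is therefore at least
$$\frac a{2b}\int F_b^2\cos^2(4\pi bf)=\frac a{4b}\int F_b^2\ge\frac a6.$$

Since $K\le M$, the matrix $\mathbf T(s_i)$ is a principal submatrix of the $2M\times2M$ circulant matrix with eigenvalues $s_i(j/(2M))$. The two circulants have the same eigenvectors and the same null space. Restriction, addition of noise, and masking cannot increase divergence. By (13),
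$$\mathrm{KL}(P_{s_1}\|P_{s_0})\le\frac12\sum_{j=0}^{2M-1}\psi\Big(\frac j{2M}\Big)^2\le\frac{a^2M}{b^2}\int F_b^2\le\frac{a^2M}b\le\frac t8.$$
The second inequality uses that the grid average of $F_b^2$ equals its integral.

*Necessity of $\nu^2K$.* We first hide the partition in a Gaussian location model by correlating the noise. We then convert that model into process observations.

For a small universal $c_0>0$, put
$$\lambda=\log(eK),\qquad\tau=\frac{c_0}{J^{3/2}p\sqrt M},$$
$$u_\theta(f)=2\sum_{k=1}^K\theta_k\cos(2\pi kf),\qquad s_\theta=1+(1+\sigma^2)u_\theta .$$
Let $\Theta$ be the symmetric set of $\theta\in\mathbb R^K$ satisfying
$$\|\theta\|_2\le C_0\tau\sqrt K,\qquad\|u_\theta\|_\infty\le C_0\tau\sqrt{K\lambda},\qquad\|u_\theta\|_1\ge\tau\sqrt K/C_0.$$

For a large universal $C_0$, this set has probability at least $9/10$ under $\mathrm N(0,\tau^2\mathbf I)$. The first condition follows from Markov's inequality. The second follows from Bernstein's inequality for trigonometric polynomials and a Gaussian union bound over $CK$ grid points. For the third, combine $\|u_\theta\|_2^3\le\|u_\theta\|_1\|u_\theta\|_4^2$ with
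$$\|u_\theta\|_2^2=2\|\theta\|_2^2,\qquad\mathbb E\|u_\theta\|_4^4\le48\tau^4K^2,\qquad\mathrm P[\|\theta\|_2^2\le\epsilon\tau^2K]\le\sqrt{e\epsilon}.$$

Take $c_0\le1/(8C_0)$. By (3), every $\theta\in\Theta$ satisfies
$$(1+\sigma^2)\|u_\theta\|_\infty\le\tfrac18K^{-1/(2J)}.\tag{14}$$
Thus $s_\theta$, $s_{-\theta}$, and $1$ belong to $\mathcal S(K,B)$. Their pairwise distances are at least $\frac{c_0}{2C_0}\nu\sqrt{K/(J^3M)}$.

Let $\boldsymbol\varsigma$ be one of the two vectors $(1,1,-1,-1)^\top$ and $(1,-1,1,-1)^\top$. For $i\in[4]$, set $\mathbf Y_i=\varsigma_i\theta+\mathbf Z_i$, where $(\mathbf Z_1,\dots,\mathbf Z_4)$ is centered Gaussian with covariance
$$\tau^2\big(4\mathbf I_4+\mathbf 1\mathbf 1^\top-\boldsymbol\varsigma\boldsymbol\varsigma^\top\big)\otimes\mathbf I_K\succeq0.$$
For fixed $\theta$, each $\mathbf Y_i$ has law $\mathrm N(\varsigma_i\theta,4\tau^2\mathbf I)$, and vectors with equal signs are independent. When $\theta$ is drawn independently from $\mathrm N(0,\tau^2\mathbf I)$, the term $\boldsymbol\varsigma\boldsymbol\varsigma^\top$ cancels in the covariance of $(\mathbf Y_i)_{i\in[4]}$. Their joint law then does not depend on $\boldsymbol\varsigma$.

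Apply the map of Lemma 2 below to each $\mathbf Y_i$, with independent randomization. Append $N-4$ independent observations with flat PSD as a third cluster. The NFC events for the two sign vectors are disjoint, since node $1$ must be linked only to node $2$ in one case and only to node $3$ in the other.

Averaged over $\theta$, the two success probabilities therefore sum to at most $1$. Hence there are $\theta\in\Theta$ and $\boldsymbol\varsigma$ for which the success probability is at most $5/9$.

Fix this pair. By Lemma 2 and maximal coupling, each of the first four observations can be modified, with probability at most $1/25$, so that it has exactly the law $P_{s_{\varsigma_i\theta}}$. Making these modifications with independent randomization preserves independence within clusters. The result is a data model of the required form, and the rule succeeds on it with probability at most $5/9+4/25<3/4$. ∎

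**Lemma 2.** *If the universal constant $c_0$ is small enough, there is a randomized map, not depending on $\theta$, with the following property. For every $\theta\in\Theta$, it turns $\mathbf Y\sim\mathrm N(\theta,4\tau^2\mathbf I)$ into an observation whose law is within total variation distance $1/25$ of $P_{s_\theta}$.*

*Proof.* Draw a Bernoulli mask, and let $S$ be the set of observed indices. Let $\mathbf U$ be the restriction of $\mathbf T(u_\theta)$ to $S\times S$, and put $\mathbf V=4\mathbf U$. It suffices to simulate $\mathrm N(0,\mathbf I+\mathbf U)$, multiply by $\sqrt{1+\sigma^2}$, and insert zeros outside $S$. By (14) and $\mathbb E\|\mathbf U\|_F^2\le2p^2M\|\theta\|_2^2$,
$$\|\mathbf V\|\le\tfrac12K^{-1/(2J)},\qquad\mathbb E\|\mathbf V\|_F\le6C_0c_0\sqrt K.\tag{15}$$

*Step 1: An ideal recursion.* Let
$$h(w)=1+\frac w4-\frac1{4J}\sum_{j=0}^{J-1}w^{2j}.$$
On the closed unit disc, $|h-1|\le1/2$. So $\sqrt{h(w)}=\sum_{j\ge0}\alpha_jw^j$ there, with real coefficients and $\sum_j\alpha_j^2\le3/2$. In $\mathbb R^S$, define
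$$\mathbf v_J=\alpha_J\boldsymbol\gamma,\qquad\mathbf v_j=\alpha_j\boldsymbol\gamma+\mathbf V\mathbf v_{j+1}+\frac{\boldsymbol\gamma_j}{2\sqrt J},\quad j=J-1,\dots,0.\tag{16}$$
Given the mask, $\mathbf v_j$ is centered Gaussian with covariance
$$\Big(\sum_{i=j}^J\alpha_i\mathbf V^{i-j}\Big)^2+\frac1{4J}\sum_{i=j}^{J-1}\mathbf V^{2(i-j)}\preceq3\mathbf I.\tag{17}$$

For real $|w|\le1/2$, the Cauchy–Schwarz inequality gives $|(\sum_{i\le J}\alpha_iw^i)^2-h(w)|\le4|w|^{J+1}$. The covariance of $\mathbf v_0$ is therefore $\mathbf I+\mathbf U+\mathbf D$, where $\|\mathbf D\|_F\le4\|\mathbf V\|^J\|\mathbf V\|_F$.

Its law is within total variation distance $C\|\mathbf D\|_F$ of the target. This follows from (13) and Pinsker's inequality if $\|\mathbf D\|_F\le1/4$, and is trivial otherwise. By (15), this distance, averaged over the mask, is at most $CC_0c_0$.

*Step 2: Running the recursion without $\theta$.* Take fresh standard Gaussian vectors $\boldsymbol\eta_0,\dots,\boldsymbol\eta_{J-1}\in\mathbb R^K$, with average $\bar{\boldsymbol\eta}$. The vectors
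$$\mathbf Y^{(j)}=\mathbf Y+2\sqrt J\tau(\boldsymbol\eta_j-\bar{\boldsymbol\eta})$$
are independent with law $\mathrm N(\theta,4J\tau^2\mathbf I)$. This is the Gaussian cloning device; see [15].

Write $\mathbf V\mathbf v=\mathbf H(\mathbf v)\theta$, where $\mathbf H(\mathbf v)_{nk}=4(v_{n+k}+v_{n-k})$ for $n\in S$ and $k\in[K]$. At step $j$, let $\mathbf H=\mathbf H(\mathbf v_{j+1})$. If $16J^2\tau^2\|\mathbf H\|^2>1$, stop and output zero. Otherwise replace the last two terms of (16) by $\mathbf H\mathbf Y^{(j)}$ plus fresh centered Gaussian noise with covariance
$$\frac1{4J}\mathbf I-4J\tau^2\mathbf H\mathbf H^\top\succeq0.$$

The vector $\mathbf Y^{(j)}$ is independent of the preceding steps, so this has exactly the conditional law prescribed by (16). The two recursions can thus be coupled to agree unless stopping occurs.

The map $\mathbf H$ is linear, so (17) and Jensen's inequality give $\mathbb E\|\mathbf H(\mathbf v_j)\|^2\le3\,\mathbb E\|\mathbf H(\boldsymbol\gamma)\|^2$ in the ideal recursion. We show in Step 3 that
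$$\mathbb E\|\mathbf H(\boldsymbol\gamma)\|^2\le Cp^2M.\tag{18}$$
By Markov's inequality, the stopping probability is then at most $CJ^3\tau^2p^2M=Cc_0^2$. Together with Step 1, this proves the lemma for small $c_0$.

*Step 3: Proof of (18).* By the triangle inequality and time reversal, it suffices to treat the $M\times K$ matrix $\mathbf H^+$ with entries $\xi_n\xi_{n+k}\gamma_{n+k}$. It satisfies $\mathbb E[(\mathbf H^+)^\top\mathbf H^+]\preceq p^2M\,\mathbf I$.

Split its rows into consecutive blocks $\mathbf H_b$ of $K$ rows each, the last one possibly shorter. Blocks of equal parity are independent. For independent positive semidefinite $K\times K$ matrices $\mathbf S_b$, we have [16, Thm. A.1], [17, Thm. 5.1]
$$\mathbb E\Big\|\sum_b\mathbf S_b\Big\|\le2\Big\|\sum_b\mathbb E\mathbf S_b\Big\|+C\lambda\,\mathbb E\max_b\|\mathbf S_b\|.$$
Applying this to $\mathbf S_b=\mathbf H_b^\top\mathbf H_b$ for each parity gives
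$$\mathbb E\|\mathbf H^+\|^2\le Cp^2M+C\lambda\,\mathbb E\max_b\|\mathbf H_b\|^2.$$

Up to zeroing rows and reversing columns, $\mathbf H_b$ is a submatrix of a circulant matrix generated by $2K$ consecutive values of $\xi_n\gamma_n$. Given the mask, its norm is therefore bounded by the largest modulus of $2K$ centered complex Gaussian variables with second moments at most $2K$.

The expected number of blocks that the mask does not annihilate is at most $Kp^2M$. A Gaussian union bound and Jensen's inequality give
$$\mathbb E\max_b\|\mathbf H_b\|^2\le CK\log(e+K^2p^2M)\le CK\Big(\lambda+\sqrt{p^2M/K}\Big).$$
Since $K\lambda^2\le p^2M$ by (3), inequality (18) follows. ∎
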